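\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\thispagestyle{empty}

\noindent{\large\bf A short proof of the large deviation and hole
estimates for Gaussian random SU($m+1$) polynomials}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}\par
Zrebiec showed that, for a Gaussian random SU($m+1$) polynomial of
large degree $N$, the volume of the zero set in a fixed ball $B(0,r)$
differs from its mean by a fixed multiple of $N$ with probability at
most $e^{-cN^{m+1}}$, and that the ball is free of zeros with
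probability between $e^{-c_2N^{m+1}}$ and $e^{-c_1N^{m+1}}$. We give a
short proof of both results, for every $m$ and $r$. The main estimate
comes from one application of Jensen's convexity inequality and one
linear change of variables.

\section{Introduction and notation}

The hole probability of a random holomorphic function is the
probability that it does not vanish in a given domain. Sodin
\cite{Sodin}, following Offord, gave a general upper bound for it in
one variable, and Sodin and Tsirelson \cite{ST} found its true order
for the flat Gaussian entire function. Zrebiec \cite{Zrebiec} adapted
their method to SU($m+1$) polynomials. Shiffman, Zelditch and Zrebiec
\cite{SZZ} extended his results to positive line bundles on compact
K\"ahler manifolds, and their scheme has since been used in noncompact
settings \cite{BMP, DLM}. Sharp constants were found by Nishry
\cite{Nishry1} for the flat function, and by Zhu \cite{Zhu} for
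SU($m+1$) polynomials on polydiscs of radius at least $1$. This note
gives a simpler proof of the two theorems of \cite{Zrebiec}.

Let $m,N\ge1$. The Gaussian random SU($m+1$) polynomial of degree $N$ is
\[
\psi_{\alpha,N}(z)=\sum_{|j|\le N}\alpha_j\binom Nj^{1/2}z^j,
\qquad \binom Nj=\frac{N!}{(N-|j|)!\,j_1!\cdots j_m!},
\]
where $z\in\C^m$ and the $\alpha_j$ are independent, each with density
$\pi^{-1}e^{-|w|^2}$ on $\C$. The number of coefficients is
\[
D=\binom{N+m}{m},\qquad\text{so that}\qquad
\frac{N^m}{m!}<D\le (N+1)^m .
\]
For a polynomial $f\not\equiv0$, let $\sigma_f$ be the
$(2m-2)$-dimensional Euclidean volume measure on its zero set, counted
with multiplicity. With $B(0,r)=\{z\in\C^m:|z|<r\}$, the unintegrated
counting function is
\[
n_f(r)=\frac{\sigma_f(B(0,r))}{b_r},\qquad
b_r=\frac{\pi^{m-1}r^{2m-2}}{(m-1)!}.
\]
This is the usual normalization, in which a hyperplane through the
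origin counts as $1$; see \cite[Corollary 1.3]{SZZ}.

\begin{theorem}\label{Main}
For all $m\ge1$ and $r>0$ there is $a=a_{r,m}>0$ such that, for all
$N\ge1$ and $0<\Delta\le1$,
\begin{equation}\label{explicit}
\Prob\left(\left|n_{\psi_{\alpha,N}}(r)-\frac{Nr^2}{1+r^2}\right|
>\Delta N\right)\le e^{-D(a\Delta^3N-2)}.
\end{equation}
Consequently, for every $\Delta>0$ there are $A_{\Delta,r,m}>0$ and
$N_{\Delta,r,m}$ such that the probability on the left is less than
$e^{-A_{\Delta,r,m}N^{m+1}}$ whenever $N>N_{\Delta,r,m}$.
\end{theorem}

\begin{theorem}\label{Hole}
Let $Hole_{N,r}$ be the event that $\psi_{\alpha,N}$ has no zero in
$B(0,r)$. For all $m\ge1$ and $r>0$ there are $c_1,c_2>0$ and
$N_{r,m}$, depending only on $r$ and $m$, such that for $N>N_{r,m}$
\[
e^{-c_2N^{m+1}}\le\Prob(Hole_{N,r})\le e^{-c_1N^{m+1}}.
\]
\end{theorem}

Theorem \ref{Hole} and the second assertion of Theorem \ref{Main} are
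the results of \cite{Zrebiec}. The uniform bound \eqref{explicit} is
what our argument produces directly.

The difficulty in these theorems is to show that
$\log|\psi_{\alpha,N}|$ is very rarely too small on average. In
\cite{Zrebiec} and \cite{SZZ} this takes three steps. First the
maximum modulus on each small ball is bounded below, by Cauchy
estimates and Stirling's formula in \cite{Zrebiec}, and by
off-diagonal Szeg\H{o} kernel asymptotics in \cite{SZZ}. Next the
Poisson kernel gives a crude $L^1$ bound for the logarithm on spheres.
Finally that bound is improved by means of a fine partition of the
sphere and further Poisson kernel estimates.

We need none of these steps. We write the average of the logarithm as
an expected average over $D$ random points. The density of the points
is chosen proportional to the Jacobian of the map that sends the
coefficients $\alpha$ to the normalized values at the points. When we
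integrate over $\alpha$, this density is exactly the factor needed to
change variables, and the integral splits into $D$ equal integrals
over $\C$. No determinant has to be estimated. Apart from calculus and
basic measure theory, the only result we quote in proving the two
theorems is the Poincar\'e--Lelong formula, which the earlier proofs
also use.

Several ideas here come from earlier work. The joint density of the
values at many points is used to bound hole probabilities in
\cite{Nishry1, Nishry2, Zhu, BNPS}, where the points are fixed and
their covariance determinant is bounded below. The closest of these
is \cite{Nishry2}, which finds good points by averaging a determinant
and then averages over their rotations. Our random points form a
determinantal process, and Lemma \ref{Marginal} is the standard
computation of its intensity \cite{HKPV}. The inequality
\eqref{BL} has the form of the geometric Brascamp--Lieb inequality of
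Ball \cite{Ball}, in Barthe's continuous version \cite{Barthe}, with
an extra factor $D^D/D!$. Squared determinants serve as weights in a
convexity inequality in that subject too, in the Ball--Barthe lemma
(see \cite{LYZ}). Our observation is that with the extra factor the
inequality has a proof of a few lines, and that it is still strong
enough to replace all three steps above. The remaining arguments are
the usual ones: Section \ref{Second} is a quantitative form of
\cite[\S4.2]{SZZ}, and the lower bound in Theorem \ref{Hole} comes from
making the constant term dominant, as in \cite{ST, Zrebiec, SZZ}.

\section{The SU($m+1$) invariant measure}

We write $\lambda$ for Lebesgue measure in any dimension. The
Fubini--Study probability measure on $\C^m$ and the normalized
monomials are
\[
d\mu(z)=\frac{m!}{\pi^m}\,\frac{d\lambda(z)}{(1+|z|^2)^{m+1}},
\qquad
v_j(z)=\binom Nj^{1/2}\frac{z^j}{(1+|z|^2)^{N/2}}.
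\]
They satisfy
\begin{equation}\label{frame}
\sum_j|v_j(z)|^2=1,\qquad
\int v_i\,\overline{v_j}\,d\mu=\frac{\delta_{ij}}{D}.
\end{equation}
The first identity is the multinomial theorem. For $i\ne j$ the second
follows by integrating over the arguments of the coordinates. For
$i=j$, the substitution $t_k=|z_k|^2$ reduces it to Dirichlet's integral
\[
\int_{[0,\infty)^m}\frac{t^j\,dt}{(1+t_1+\dots+t_m)^{N+m+1}}
=\frac{(N-|j|)!\,j_1!\cdots j_m!}{(N+m)!}.
\]

List the functions $v_j$ in any order as $v_1,\dots,v_D$. For a
$D$-tuple $x=(x_1,\dots,x_D)$ of points of $\C^m$, put
\[
J(x)=\left|\det\big(v_j(x_k)\big)_{k,j=1}^D\right|^2,\qquad
d\nu(x)=\frac{D^D}{D!}\,J(x)\,d\mu^{\otimes D}(x).
\]

\begin{lemma}\label{Marginal}
The measure $\nu$ is a probability measure, and under it each point
$x_k$ has distribution $\mu$.
\end{lemma}

\begin{proof}
Expand the determinant and its conjugate over permutations:
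\[
J(x)=\sum_{s,s'}\sgn(s)\sgn(s')\prod_{k=1}^D
v_{s(k)}(x_k)\,\overline{v_{s'(k)}(x_k)}.
\]
Integrate over $x_2,\dots,x_D$. By \eqref{frame}, a term survives only
if $s(k)=s'(k)$ for all $k\ge2$, which forces $s=s'$. Each index
equals $s(1)$ for $(D-1)!$ permutations, so
\[
\int J(x)\,d\mu(x_2)\cdots d\mu(x_D)
=\frac{(D-1)!}{D^{D-1}}\sum_j|v_j(x_1)|^2=\frac{D!}{D^D}.
\]
Thus the first marginal of $\nu$ is $\mu$. So are the others, since
$J$ is symmetric in the points.
\end{proof}

\section{Large deviations of the logarithm of a random SU($m+1$)
polynomial}

Define
\[
\xi_\alpha(z)=\frac{\psi_{\alpha,N}(z)}{(1+|z|^2)^{N/2}}
=\sum_j\alpha_jv_j(z),
\qquad
L(\alpha)=\int_{\C^m}\big|\log|\xi_\alpha|\big|\,d\mu .
\]
Both of our upper bounds come from the following estimate.

\begin{lemma}\label{Key}
For all $m,N\ge1$ we have $\E\,e^{DL}\le e^{2D}$. Hence, for all $t>0$,
\[
\Prob(L>t)\le e^{-D(t-2)}.
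\]
\end{lemma}

\begin{proof}
Let $G(w)=\big|\log|w|\big|-|w|^2$, with $G(0)=+\infty$. By
\eqref{frame} we have $|\alpha|^2=D\int|\xi_\alpha|^2d\mu$. Together
with Lemma \ref{Marginal}, this gives
\[
DL(\alpha)-|\alpha|^2=D\int G(\xi_\alpha)\,d\mu
=\int\sum_{k=1}^DG(\xi_\alpha(x_k))\,d\nu(x).
\]
The integrands are bounded below, since $|\xi_\alpha|\le|\alpha|$.
By Jensen's inequality,
\[
e^{DL(\alpha)}e^{-|\alpha|^2}\le\frac{D^D}{D!}\int_{\{J>0\}}
\prod_{k=1}^De^{G(\xi_\alpha(x_k))}\,J(x)\,d\mu^{\otimes D}(x).
\]
Integrate both sides against $\pi^{-D}d\lambda(\alpha)$ over $\C^D$.
On the right, Tonelli's theorem lets us integrate in $\alpha$ first.
For fixed $x$ with $J(x)>0$, the substitution
\[
w_k=\xi_\alpha(x_k)=\sum_jv_j(x_k)\,\alpha_j,\qquad k=1,\dots,D,
\]
is a complex linear automorphism of $\C^D$, and
$d\lambda(w)=J(x)\,d\lambda(\alpha)$. Therefore
\begin{equation}\label{BL}
\E\,e^{DL}\le\frac{D^D}{D!}
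\left(\frac1\pi\int_\C e^{G}\,d\lambda\right)^{D}.
\end{equation}
Now $D^D/D!\le e^D$, and in polar coordinates
\[
\frac1\pi\int_\C e^{G}\,d\lambda
\le\int_0^\infty\Big(u+\frac1u\Big)e^{-u^2}\,2u\,du
=\frac{3\sqrt\pi}{2}<e .
\]
This proves the first assertion. The second follows by Markov's
inequality.
\end{proof}

\begin{remark}
Lemmas \ref{Marginal} and \ref{Key} use only the identities
\eqref{frame}, so they hold for any $D$ functions on a probability
space that satisfy them. For example, let $S_1,\dots,S_D$ be an
orthonormal basis of the holomorphic sections of the $N$th power of a
positive Hermitian line bundle on a compact K\"ahler $m$-fold with
volume form $dV$. For large $N$, both $D$ and $\Pi=\sum|S_j|^2$ lie
between positive constant multiples of $N^m$ \cite{Zelditch}. Take
$d\mu=\Pi\,dV/D$ and $v_j=S_j/\sqrt\Pi$, written in a measurable unit
frame. Then \eqref{frame} holds, and $S=\sum\alpha_jS_j$ satisfies
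$\int\big|\log|S|\big|\,dV\le C(L+\log N)$. So Lemma \ref{Key} also
gives \cite[Lemma 1.6]{SZZ}: for fixed $\delta>0$ and large $N$, this
integral is at least $\delta N$ with probability at most
$e^{-c_\delta N^{m+1}}$. This remark is not used below.
\end{remark}

\section{Second lemma}\label{Second}

It remains to see that $L$ controls the counting function, and this
involves no probability. We use the trace of the Poincar\'e--Lelong
formula \cite[Chapter 3, \S2]{GH}: for every polynomial $f\not\equiv0$
and every smooth compactly supported function $\chi$ on $\C^m$,
\begin{equation}\label{PL}
\int\chi\,d\sigma_f=\frac1{2\pi}\int\log|f|\;\nabla^2\chi\,d\lambda,
\end{equation}
where $\nabla^2$ is the Laplacian on $\R^{2m}$.

\begin{lemma}\label{Count}
For all $m\ge1$ and $r>0$ there is $K=K_{r,m}\ge1$ such that, for all
$N\ge1$, $\alpha\ne0$ and $0<h\le\frac12$,
\[
\left|n_{\psi_{\alpha,N}}(r)-\frac{Nr^2}{1+r^2}\right|
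\le K\left(Nh+\frac{L(\alpha)}{h^2}\right).
\]
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $r$ and $m$. Write
$\sigma=\sigma_{\psi_{\alpha,N}}$, and let $\rho$ be the smooth function
$\frac1{4\pi}\nabla^2\log(1+|z|^2)$. By the divergence theorem,
\begin{equation}\label{mean}
\int_{B(0,r)}\rho\,d\lambda
=\frac1{4\pi}\cdot\frac{2\pi^mr^{2m-1}}{(m-1)!}\cdot\frac{2r}{1+r^2}
=b_r\,\frac{r^2}{1+r^2}.
\end{equation}
Since $\log|\psi_{\alpha,N}|=\frac N2\log(1+|z|^2)+\log|\xi_\alpha|$,
formula \eqref{PL} becomes
\begin{equation}\label{split}
\int\chi\,d\sigma=N\int\chi\rho\,d\lambda
+\frac1{2\pi}\int\log|\xi_\alpha|\;\nabla^2\chi\,d\lambda .
\end{equation}

Fix a smooth $\eta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to
$0$ on $[1,\infty)$, and set
\[
\chi_+(z)=\eta\Big(\frac{|z|-r}{hr}\Big),\qquad
\chi_-(z)=\eta\Big(\frac{|z|-r}{hr}+1\Big).
\]
Then $\chi_-\le\mathbf 1_{B(0,r)}\le\chi_+$ and
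$\nabla^2\chi_\pm=O(h^{-2})$. The three functions agree outside the
shell $\big||z|-r\big|\le hr$, which lies in $B(0,2r)$ and has volume
$O(h)$. On $B(0,2r)$ both $\rho$ and $d\lambda/d\mu$ are bounded.
Hence \eqref{mean} and \eqref{split} give
\[
\int\chi_\pm\,d\sigma=b_r\,\frac{Nr^2}{1+r^2}+O(Nh)
+O\big(h^{-2}L(\alpha)\big).
\]
The number $b_r\,n_{\psi_{\alpha,N}}(r)=\sigma(B(0,r))$ lies between
these two integrals, and the lemma follows.
\end{proof}

\section{Main results}

\begin{proof}[Proof of Theorem \ref{Main}]
Let $0<\Delta\le1$ and apply Lemma \ref{Count} with $h=\Delta/(2K)$.
If $\alpha\ne0$ and the counting function differs from $Nr^2/(1+r^2)$
by more than $\Delta N$, then $KL(\alpha)/h^2>\Delta N/2$. That is,
\[
L(\alpha)>a\Delta^3N,\qquad\text{where } a=\frac1{8K^3}.
\]
Lemma \ref{Key} now gives \eqref{explicit}.

If $N>N_{\Delta,r,m}:=4/(a\Delta^3)$, then
$a\Delta^3N-2>a\Delta^3N/2$. Since $D>N^m/m!$, the second assertion
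holds with $A_{\Delta,r,m}=a\Delta^3/(2\,m!)$. For $\Delta>1$ the event
is contained in the one for $\Delta=1$, and we use the constants for
that case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Hole}]
On $Hole_{N,r}$ we have $n_{\psi_{\alpha,N}}(r)=0$, so the upper bound
follows from Theorem \ref{Main} with $\Delta=r^2/(2+2r^2)$.

For the lower bound, let $\varepsilon=D^{-1/2}(1+r^2)^{-N/2}$. Let
$\Omega$ be the event that the constant coefficient satisfies
$|\alpha_0|\ge1$ and all the others satisfy
$|\alpha_j|\le\varepsilon$. On $\Omega$, the Cauchy--Schwarz
inequality and the multinomial theorem give, for $|z|<r$,
\[
|\psi_{\alpha,N}(z)-\alpha_0|
\le\varepsilon\sqrt{D-1}\,(1+r^2)^{N/2}<1 .
\]
Hence $\Omega\subset Hole_{N,r}$. Since $\varepsilon^2\le\frac12$,
\[
\Prob(|\alpha_0|\ge1)=e^{-1}\ge\frac{\varepsilon^2}2,\qquad
\Prob(|\alpha_j|\le\varepsilon)=1-e^{-\varepsilon^2}
\ge\frac{\varepsilon^2}2 .
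\]
By independence,
\[
\Prob(Hole_{N,r})\ge\Big(\frac{\varepsilon^2}{2}\Big)^{D}
=\exp\Big(-D\big(\log(2D)+N\log(1+r^2)\big)\Big).
\]
Finally $D\le(2N)^m$ and $2D\le2^{(m+1)N}$, so the lower bound holds
for every $N\ge1$ with $c_2=2^m\log\big(2^{m+1}(1+r^2)\big)$.
\end{proof}

\end{document}
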